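\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bbF}{\mathbb F}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcU}{\mathcal U}
\newcommand{\ett}{\mathbf 1}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinite Horizon Control of Brownian Motion without Fixed Costs:\\ Existence and Non-Existence of Adapted Optimal Controls}
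\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted control of a $d$-dimensional Brownian motion by processes of finite variation under a convex, coercive, proportional cost. This is what remains of an impulse control problem when the fixed cost of intervening is removed. We show that optimal controls adapted to the Brownian filtration exist for all bounded smooth running rewards $\phi(t,x)$ if and only if the feasible interventions lie on a single line. For every other such cost, including the Euclidean norm and the cost of the monotone follower when $d\geq2$, we construct a $C^\infty$ reward with compact support in space for which the value function is $C^\infty$ and yet no adapted control is optimal, whatever the initial state. The reward is independent of time when $d\geq 3$ and depends on time when $d=2$.
\end{abstract}

\section{Introduction}
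In impulse control an operator moves a randomly evolving system at stopping times $\tau_1\leq\tau_2\leq\cdots$ by amounts $\beta_1,\beta_2,\ldots$ and pays for each move. In the simplest model the state is $X_t=x+W_t+\sum_j\beta_j\ett_{[\tau_j\leq t]}$, with $W$ a Brownian motion in $\R^d$, and the aim is to maximize
\begin{equation}\label{eq:imp}
\E\bigg[\int_0^\infty e^{-\rho t}\phi(t,X_t)dt-\sum_{j}e^{-\rho\tau_j}\big(\delta+c(\beta_j)\big)\bigg].
\end{equation}
Here $\rho>0$ is the discount rate, $\phi$ is the running reward, $c$ is a proportional cost (a norm, for example) and $\delta\geq 0$ is a fixed cost.

When $\delta>0$, optimal controls can typically be found in the filtration in which the problem is posed, and no concavity is needed. In the Markovian setting they are obtained from quasi-variational inequalities~\cite{BensLions}. In the non-Markovian setting they were constructed from Snell envelopes in~\cite{DHH}. Perninge~\cite{Perninge} carried this approach over to abstract reward functionals with a compact set of impulses, allowing an infinite horizon, partial information and L\'evy driven functional dynamics. His result requires the intervention cost to be bounded from below by a positive deterministic function. Such a bound, or a minimal delay between interventions as in~\cite{HH}, makes the interventions come one at a time, so that they can be chosen recursively.

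It is natural to ask whether the bound is needed by the method or by the conclusion. When $\delta=0$ small interventions become cheap, and the class of controls must be enlarged to all adapted processes of finite variation. One then has a singular control problem. For concave rewards, adapted optimal controls are obtained in~\cite{KS,MT}, and their description as reflected diffusions is studied in~\cite{SS,Kruk,DF23}. Lattice methods give existence under supermodularity~\cite{DF20}. Without structure of this kind the general existence theorems~\cite{HS,BR,LZ} are stated in a weak formulation, where the filtration is chosen together with the control.

One might expect smooth data and non-degenerate noise to make the weak formulation unnecessary. This is what happens for controls of bounded rate, since every bounded Markov feedback drift gives a strong solution~\cite{Ver}. In the present article we show that it fails in between these two well-behaved cases of bounded rates and fixed costs.

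Our main result, Theorem~\ref{thm:main}, covers every lower semi-continuous, convex and positively homogeneous cost $c:\R^d\to[0,\infty]$ that dominates a positive multiple of the norm. If $\{c<\infty\}$ lies on a line, then a short lattice argument of a familiar type gives an adapted optimal control for every bounded continuous reward. The main contribution is the converse. For \emph{every} other cost there is a smooth reward, with compact support in space, such that no control adapted to $W$ is optimal from \emph{any} initial state. The value function is nevertheless a $C^\infty$ solution of the dynamic programming equation, so smoothness of the value function cannot by itself produce an optimal control. For $d\geq3$ the reward does not depend on time. For $d=2$ it does, and we leave the time-homogeneous planar case open.

The reward forces an optimal process to cross infinitely many layers that accumulate on a hyperplane. In each layer the process has to make a jump as soon as it touches one of many very thin needles. Two paths with the same noise and a tiny offset touch the needles at unrelated times. Since consecutive layers push in different directions, this difference in timing becomes an offset that the needles of the next layer can detect. Arbitrarily small measure preserving perturbations of $W$ therefore change the time of exit from the last layer by a fixed amount, with probability at least $1/2$. No measurable function of $W$ behaves in this way.

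The use of a cascade accumulating at an initial time goes back to Tsirelson~\cite{Tsirelson}, whose drift is path-dependent and discontinuous (see also~\cite{YY}). That many tiny obstacles act like an exponential clock is an idea that we take from Kac~\cite{Kac}. The closest negative results known to us are a partially observed problem without a strict-sense optimal control~\cite{BKR}, an extreme causal coupling that is not adapted~\cite{BL}, and pathwise non-uniqueness for obliquely reflected Brownian motion in a quadrant~\cite{BB}. None of them is used below.

We proceed as follows. Section~\ref{sec:prel} states the problem and the main result and collects three auxiliary lemmas. Section~\ref{sec:ver} gives a verification theorem. Existence for controls along a line is proved in Section~\ref{sec:ex} and non-existence in Section~\ref{sec:nonex}. In Section~\ref{sec:app} we return to impulse control and let the fixed cost tend to zero.

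\section{Preliminaries}\label{sec:prel}
We work on a complete probability space $(\Omega,\mcF,\Prob)$ carrying a standard $d$-dimensional Brownian motion $W$, with augmented natural filtration $\bbF=(\mcF_t)_{t\geq0}$, and we fix $\rho>0$. The following notation is used:
\begin{itemize}
\item $C_b^\infty$ is the set of smooth functions on $\R\times\R^d$ that are bounded together with all derivatives. The operators $\nabla$ and $\Delta$ act on the space variable. Recall that every open set equals $\{g>0\}$ for some non-negative smooth $g$ with bounded derivatives of all orders (add bump functions with rapidly decreasing weights).
\item $\mcU$ is the set of \emph{controls}, that is, of $\bbF$-adapted, $\R^d$-valued, c\`adl\`ag processes $\xi$ of locally finite variation, with $\xi_{0-}:=0$.
\item For $\xi\in\mcU$ we let $\|\xi\|$ be the total variation measure on $[0,\infty)$ and $\beta:=d\xi/d\|\xi\|$ the direction of the control.
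\item The state is $X_t:=x+W_t+\xi_t$, with $X_{0-}:=x$.
\item $C$ is a finite constant whose value may change between occurrences.
\end{itemize}

\subsection{Problem formulation}
\begin{defn}
A map $c:\R^d\to[0,\infty]$ is an \emph{admissible cost} if it is lower semi-continuous, convex and positively homogeneous, $c(0)=0$, and $c(b)\geq c_0|b|$ for some $c_0>0$. The cone of feasible interventions is $U:=\{c<\infty\}$.
\end{defn}

Throughout, $c$ is an admissible cost. The cost accumulated by $\xi$ up to time $t$ is (see~\cite{GS} for the second equality)
\begin{equation}\label{eq:Gamma}
\Gamma_t(\xi):=\int_{[0,t]}c(\beta_s)d\|\xi\|_s=\sup_{0\leq t_1<\cdots<t_j\leq t}\Big\{c(\xi_{t_1})+\sum_{i<j}c(\xi_{t_{i+1}}-\xi_{t_i})\Big\}.
\end{equation}
For bounded continuous $\phi$ we set
\[
\mathcal C(\xi):=\E\int_{[0,\infty)}e^{-\rho t}d\Gamma_t(\xi)=\E\int_0^\infty\rho e^{-\rho t}\Gamma_t(\xi)dt,\qquad
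J(x;\xi):=\E\int_0^\infty e^{-\rho t}\phi(t,X_t)dt-\mathcal C(\xi).
\]

\noindent\textbf{Problem 1.} Given $x\in\R^d$, find $\xi^*\in\mcU$ such that $J(x;\xi^*)=V(x):=\sup_{\xi\in\mcU}J(x;\xi)$.

\begin{thm}\label{thm:main}
Let $c$ be an admissible cost on $\R^d$.
\begin{enumerate}[(i)]
\item If $U$ is contained in a line, then Problem 1 has a solution for every bounded continuous $\phi$ and every $x\in\R^d$.
\item If $U$ is not contained in a line, then there is a $\phi\in C_b^\infty$, vanishing for $x$ outside a fixed ball, such that Problem 1 has no solution for any $x\in\R^d$. For this reward $V=v(0,\cdot)$, where $v\in C_b^\infty$ satisfies
\begin{equation}\label{eq:HJB}
\max\Big\{\partial_tv+\tfrac12\Delta v-\rho v+\phi,\ \sup_{|b|=1}\big(\nabla v\cdot b-c(b)\big)\Big\}=0
\end{equation}
at every point. If $d\geq3$, then $\phi$ and $v$ can be taken independent of time.
\end{enumerate}
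\end{thm}

\subsection{Limits of controls}
\begin{lem}\label{lem:lim}
Let $\xi^k\in\mcU$ satisfy $\inf_kJ(x;\xi^k)>-\infty$ and converge $dt\otimes d\Prob$-a.e., where infinite limits are allowed. Then the limit agrees a.e.\ with some $\xi\in\mcU$, and $J(x;\xi)\geq\limsup_kJ(x;\xi^k)$.
\end{lem}

\begin{proof}
Call the limit $\tilde\xi$ and put $\underline\Gamma_t:=\liminf_k\Gamma_t(\xi^k)$. The costs $\mathcal C(\xi^k)$ are bounded, so by Fatou's lemma $\underline\Gamma$ is a.s.\ finite at all times. Fix such an $\omega$ for which the set $\mathbb T$ of times of convergence has full measure. As $c_0|\xi^k_t|\leq\Gamma_t(\xi^k)$, the limit is finite on $\mathbb T$. By lower semi-continuity of $c$, the sums in \eqref{eq:Gamma} for $\tilde\xi$ over points of $\mathbb T$ are at most $\underline\Gamma_t$. Hence $\xi_t:=\lim_{s\downarrow t,\,s\in\mathbb T}\tilde\xi_s$ is c\`adl\`ag, equals $\tilde\xi$ a.e., and has $\Gamma_t(\xi)\leq\underline\Gamma_{t+}$. It is adapted because $\xi_t=\lim_{h\downarrow0}h^{-1}\int_t^{t+h}\tilde\xi_sds$ and $\bbF$ is right-continuous. We conclude by Fatou's lemma for the cost and dominated convergence for the running reward.
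\end{proof}

\subsection{Relevant properties of the dual set}
The cost $c$ is the support function of the closed convex set
\[
K:=\{p\in\R^d:\ p\cdot b\leq c(b)\text{ for all }b\in\R^d\},
\]
and $\{|p|<c_0\}\subset\inter K$. A unit vector $\beta$ is a \emph{normal} at $p\in K$ if $p\cdot\beta=c(\beta)$. Interior points have no normals. We call $p\in\partial K$ \emph{round} if it belongs to a closed ball of positive radius contained in $K$. A round point has exactly one normal.

\begin{lem}\label{lem:K}
Suppose that $U$ is not contained in a line. Then there is a $p_*\in\partial K$ such that, with $\nu:=p_*/|p_*|$ and $\Lambda:=2|p_*|/c_0\geq2$:
\begin{enumerate}[a)]
\item Every neighborhood of $p_*$ contains two round points with different normals.
\item If $p\in K$ and $|p-p_*|\leq c_0/2$, then $p-s\nu\in\inter K$ for $0<s\leq c_0$, and every normal $\beta$ at $p$ satisfies $\nu\cdot\beta\geq1/\Lambda$.
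\end{enumerate}
\end{lem}

\begin{proof}
Locally $\partial K$ is the graph of a convex function. By Alexandrov's theorem~\cite[Section 6.4]{EG} this function is twice differentiable a.e., and the corresponding points are round. If a) fails at a boundary point, then the gradient is a.e.\ constant nearby, so that $K$ coincides with a half-space near that point.

Suppose that this happens at all boundary points. For a supporting hyperplane $H$, the set $H\cap K$ is then non-empty, open and closed in $H$, so $H\subset K$. Any two supporting hyperplanes are therefore parallel, and $K$ is a half-space, a slab or $\R^d$. In each case $U$ lies on a line, a contradiction.

For b), write $p-s\nu=(1-\lambda)p+\lambda(p-p_*)$ with $\lambda=s/|p_*|\in(0,1]$ and note that $p-p_*\in\inter K$. Finally, $p_*\cdot\beta\geq c(\beta)-c_0/2\geq c_0/2$.
\end{proof}

\subsection{Hitting times of small traps}
For a unit vector $\nu$ and $s\leq t$ we write
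\[
R(s,t):=\nu\cdot W_t-\min_{s\leq u\leq t}\nu\cdot W_u .
\]
The important feature of the next lemma is that $\kappa$ and $\gamma$ do not depend on the spacing $\ell$ of the traps.

\begin{lem}\label{lem:trap}
Let $d\geq2$, $\theta>0$ and $0<\eps<1/2$. There are $\kappa,\gamma>0$ such that, for some arbitrarily small $\ell>0$, there is a closed periodic set $A\subset\R\times\R^{d-1}$, independent of time if $d\geq3$, with the following properties. Let $\nu$ be a unit vector, let $\pi:\R^d\to\R^{d-1}$ be linear with $\pi\pi^\top=I$, and let $t_0\geq0$. For $y\in\R^{d-1}$ put
\[
Y_t:=y+\pi(W_t-W_{t_0}),\qquad T=T(y):=\inf\{t\geq t_0+\ell^2:(t,Y_t)\in A\}.
\]
\begin{enumerate}[a)]
\item Almost surely $T<\infty$, and $(t,Y_t)\in\inter A$ for some $t>T$ arbitrarily close to $T$.
\item $\Prob[T>t_0+\theta]\leq\eps$ and $\Prob[T\leq t_0+\theta,\ R(t_0,T)\leq\gamma]\leq\eps$.
\item If the first coordinates of $y$ and $y'$ satisfy $\dist(y_1-y'_1,\ell\Z)\geq\eps\ell$, then $\Prob[|T(y)-T(y')|<\kappa]\leq\eps$.
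\end{enumerate}
The statement remains true if $\gamma$ is decreased.
\end{lem}

\begin{proof}
For $0<r<\eps/4$ let $A^r$ be the closed $r$-neighborhood of $\R\times\Z^{d-1}$ if $d\geq3$, and of $\Z\times\Z$ if $d=2$. Put $A:=\{(t,y):(t/\ell^2,y/\ell)\in A^r\}$ and call the intervals $[j\ell^2,(j+1)\ell^2]$ \emph{cells}. Let $q>0$ be the probability that the graph of a stationary Brownian motion on the torus $\R^{d-1}/\ell\Z^{d-1}$ meets $A$ during a given cell. By scaling, $q$ depends only on $r$ and $d$. Moreover $q\to0$ as $r\to0$, since points are polar for Brownian motion in dimension at least two, and for its graph in dimension one. After a time $\ell^2$ or more, the density of $Y$ with respect to the uniform law on the torus lies in $[1/C_0,C_0]$, where $C_0$ depends only on $d$. Choose $m$ with $e^{-m/(4C_0)}\leq\eps$ and set
\[
\kappa:=\frac{\eps\theta}{6C_0m},\qquad\gamma:=\frac{\eps\sqrt\kappa}{18C_0m},\qquad\ell^2:=\frac{\theta q}{m}.
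\]
We show that a)--c) hold for all small $r$.

Take every second cell in $[t_0+\ell^2,t_0+\theta]$. There are at least $m/(4q)$ of these. In each of them $A$ is met with conditional probability at least $q/C_0$, given the path up to one cell earlier. Thus $\Prob[T>t_0+\theta]\leq\eps$, and in the same way $T<\infty$ a.s. The boundary of $A$ is smooth and its normal has a non-zero spatial part, except at countably many points when $d=2$. These points are a.s.\ not visited after $t_0$. The law of the iterated logarithm at $T$ now gives a).

From any position at a time $u$, the probability of meeting $A$ during $[u+\ell^2,u+\kappa]$ is at most
\begin{equation}\label{eq:short}
C_0q(\kappa/\ell^2+2)=\eps/6+2C_0q\leq\eps/3 .
\end{equation}
To prove c), apply the strong Markov property at $u:=T(y)\wedge T(y')$. One path is then in $A$, so the other has to move by at least $\eps\ell/2$ to reach $A$. Choose $s\in(0,1)$, depending only on $\eps$ and $d$, so that it does this within time $s\ell^2$ with probability at most $\eps/3$. At time $u+s\ell^2$ its density on the torus is at most $C(s)$, so it meets $A$ during $[u+s\ell^2,u+\ell^2]$ with probability at most $2C(s)q\leq\eps/3$. Together with \eqref{eq:short} this gives c).

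It remains to prove the second bound in b). By \eqref{eq:short}, $\Prob[T<t_0+\kappa]\leq\eps/3$. For small $\ell$, the probability that $\nu\cdot W$ oscillates by more than $\gamma$ on some subinterval of $[t_0,t_0+\theta]$ of length $2\ell^2$ is also at most $\eps/3$. Outside these two events, suppose that $T\leq t_0+\theta$ lies in the cell starting at $u$ and that $R(t_0,T)\leq\gamma$. Then $u-\ell^2\geq t_0+\kappa/2$ and $R(t_0,u-\ell^2)\leq2\gamma$. For a given such cell the last event has probability at most $3\gamma/\sqrt\kappa$, because $R(t_0,t)$ is distributed as $|\nu\cdot W_{t-t_0}|$. Given $\mcF_{u-\ell^2}$, the set $A$ is met during the cell with probability at most $C_0q$. Summing over at most $2m/q$ cells gives $6C_0m\gamma/\sqrt\kappa=\eps/3$.
\end{proof}

\section{A verification theorem}\label{sec:ver}
We use the standard verification argument backwards: the value function is chosen first and the reward is computed from it. For $\lambda\in[0,1]$ let $X^\lambda_t:=(1-\lambda)X_{t-}+\lambda X_t$.

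\begin{thm}\label{thm:ver}
Let $v,g\in C_b^\infty$ satisfy $\nabla v\in K$ and $g\geq0$, and let
\begin{equation}\label{eq:phi}
\phi:=\rho v-\partial_tv-\tfrac12\Delta v-g .
\end{equation}
Then every $\xi\in\mcU$ with $\mathcal C(\xi)<\infty$ satisfies
\begin{equation}\label{eq:loss}
v(0,x)-J(x;\xi)=\E\int_0^\infty e^{-\rho t}g(t,X_t)dt+\E\int_{[0,\infty)}e^{-\rho t}\int_0^1\big(c(\beta_t)-\nabla v(t,X^\lambda_t)\cdot\beta_t\big)d\lambda\,d\|\xi\|_t .
\end{equation}
In particular $V(x)\leq v(0,x)$. If $J(x;\xi)=v(0,x)$, then almost surely:
\begin{enumerate}[(i)]
\item $g(t,X_t)=0$ for all $t\geq0$;
\item for $\|\xi\|$-a.e.\ $t$ and all $\lambda\in[0,1]$, the vector $\beta_t$ is a normal at $\nabla v(t,X^\lambda_t)$.
\end{enumerate}
The same holds in any filtration in which $W$ is a Brownian motion.
\end{thm}

\begin{proof}
Apply It\^o's formula to $e^{-\rho t}v(t,X_t)$, starting from $X_{0-}=x$. The continuous part and the jumps of $\xi$ together contribute $e^{-\rho t}\int_0^1\nabla v(t,X_t^\lambda)\cdot\beta_t\,d\lambda\,d\|\xi\|_t$. The drift is $-e^{-\rho t}(\phi+g)(t,X_t)$ and the stochastic integral has mean zero. Since $c_0d\|\xi\|\leq d\Gamma(\xi)$, we may let the horizon tend to infinity to get \eqref{eq:loss}. Both integrands in \eqref{eq:loss} are non-negative. Property (i) then follows by right-continuity and (ii) by continuity in $\lambda$.
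\end{proof}

\section{Existence}\label{sec:ex}
The argument in this section is of the lattice type used in, for example,~\cite{DF20}.

\begin{proof}[Proof of Theorem~\ref{thm:main}.(i)]
Controls of finite cost take values in a line, which we identify with $\R$. For real $a,a',b,b'$,
\[
c(a\vee a'-b\vee b')+c(a\wedge a'-b\wedge b')\leq c(a-b)+c(a'-b').
\]
Indeed, the two arguments on the left have the same sum as those on the right and lie between them, and $c$ is convex. The sums in \eqref{eq:Gamma} increase under refinement, so $\Gamma_t(\xi\vee\xi')+\Gamma_t(\xi\wedge\xi')\leq\Gamma_t(\xi)+\Gamma_t(\xi')$. The running rewards of the pairs $(\xi\vee\xi',\xi\wedge\xi')$ and $(\xi,\xi')$ have the same sum. The non-negative deficit $D(\xi):=V(x)-J(x;\xi)$ therefore satisfies $D(\xi\vee\xi')\leq D(\xi)+D(\xi')$.

Choose $\xi^i$ with $D(\xi^i)\leq2^{-i}$. Then $D(\max_{j\leq i\leq k}\xi^i)\leq2^{1-j}$. We apply Lemma~\ref{lem:lim} to the increasing limit as $k\to\infty$, and then to the decreasing limit as $j\to\infty$. This gives a control with zero deficit.
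\end{proof}

\section{Non-existence}\label{sec:nonex}
In this section $U$ is not contained in a line, so $d\geq2$. We take $p_*$, $\nu$ and $\Lambda$ from Lemma~\ref{lem:K}. We call $z:=\nu\cdot x$ the \emph{height} of $x$ and write $Z_t:=\nu\cdot X_t$.

\subsection{Construction of the reward}
The order in which the parameters are chosen matters. We fix all scales first, then the directions, and the needles last.

\medskip
\noindent\textbf{Step 1 (scales).} Let $\eps_n:=2^{-n}/40$ for $n\geq0$ and let $B$ be a scalar Brownian motion. Choose $0<h_0\leq1/(4\Lambda)$ so that, with probability at least $1-\eps_0$, the process $\nu\cdot W$ reaches $h_0$ before $|W|$ reaches $1/(4\Lambda)$. Put $\alpha_0:=1$. For $n=1,2,\ldots$ choose the following positive numbers in turn:
\begin{enumerate}
\item[(S1)] $h_n\leq h_{n-1}/5$, such that $B$ reaches $5h_n$ before time $\alpha_{n-1}$ with probability at least $1-\eps_{n-1}$;
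\item[(S2)] $\theta_n$, such that the oscillation of $B$ on $[0,2\theta_n]$ is less than $h_n$ with probability at least $1-\eps_n$;
\item[(S3)] $\kappa_n$ and $\gamma_n$ from Lemma~\ref{lem:trap} applied to $(\theta_n,\eps_n)$, with $\gamma_n<h_n$;
\item[(S4)] $w_n\leq h_n$, such that $B$ reaches $w_n$ before time $\kappa_n/2$ with probability at least $1-\eps_n$;
\item[(S5)] $\alpha_n\leq(\theta_n\wedge\alpha_{n-1})/2$, such that the oscillation of $B$ on $[0,3\alpha_n]$ is less than $\gamma_n$ with probability at least $1-\eps_n$.
\end{enumerate}
Put $k_n:=h_{n-1}-w_n\geq4h_n$. The $n$th \emph{layer} consists of the heights $[h_n,k_n]$. The \emph{gaps} are the intervals $(k_n,h_{n-1})$, $n\geq2$, and $(k_1,\infty)$. Layers and gaps alternate and accumulate at height $0$.

\medskip
\noindent\textbf{Step 2 (directions).} Let $M:=3|p_*|+3c_0+2$. Fix $L>3$ and a smooth $\zeta:\R^d\to\R$ with $|\nabla\zeta|<c_0$, such that $\zeta=M+1$ for $|x|\leq3$ and $\zeta=-1$ for $|x|\geq L$. Fix a smooth $\Theta:\R\to\R$ with $\Theta(0)=0$ and $0\leq\Theta'\leq\min(c_0/2,1/3)$, such that $\Theta'>0$ exactly on $(-\infty,0)$ and on the gaps.

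Let $(\chi_n)_{n\geq1}$ be a smooth partition of unity on $(0,\infty)$, extended by zero, with the following properties. The function $\chi_n$ equals $1$ on the $n$th layer (on $[h_1,\infty)$ if $n=1$) and vanishes outside this layer and the two adjacent gaps. Its derivative has compact support in these gaps. By Lemma~\ref{lem:K}.a) we can choose round points $p_n$ recursively, with different normals at $p_n$ and $p_{n+1}$, so close to $p_*$ that
\begin{equation}\label{eq:pn}
|p_n-p_*|\leq c_0/2,\qquad|p_n-p_*|\,\|\chi_n\|_{C^n}\leq2^{-n},\qquad L|p_n-p_*|\,|\chi_n'|\leq\Theta'/4 .
\end{equation}
Let $\hat e_n$ be the normal at $p_n$ and put $e_n:=\hat e_n/(\nu\cdot\hat e_n)$. Then $\nu\cdot e_n=1$, $|e_n|\leq\Lambda$, and $e_n$ is not parallel to $e_{n+1}$.

\medskip
\noindent\textbf{Step 3 (needles).} Choose linear maps $\pi_n:\R^d\to\R^{d-1}$ with $\pi_n\pi_n^\top=I$ and $\pi_ne_n=0$, such that $\pi_ne_{n+1}\neq0$ lies on the first coordinate axis. Take $\ell_n$ and $A_n$ from Lemma~\ref{lem:trap} applied to $(\theta_n,\eps_n)$, with
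\begin{equation}\label{eq:ell}
\ell_n^2\leq\alpha_n,\qquad\ell_n\leq\Lambda^{-1}|\pi_ne_{n+1}|\sqrt{\kappa_{n+1}/2}.
\end{equation}
Define closed subsets of $\R\times\R^d$ by
\begin{align*}
F_n^-&:=\{h_n\leq z\leq2h_n\},\\
F_n^+&:=\{3h_n\leq z\leq k_n\}\cup\{2h_n+\gamma_n\leq z\leq3h_n,\ (t,\pi_nx)\in A_n\},
\end{align*}
and put $F_n:=F_n^-\cup F_n^+$ and $F:=\bigcup_nF_n$. Thus each layer has a solid floor and a solid ceiling. Needles parallel to $e_n$ hang from the ceiling and stop just short of the floor.

\begin{prop}\label{prop:v}
There is a $v\in C_b^\infty$, independent of time if $d\geq3$, such that $v=0$ for $|x|\geq L$, $\nabla v\in K$ everywhere, and:
\begin{enumerate}[(i)]
\item $\nabla v=p_n$ on $F_n\cap\{|x|\leq3\}$;
\item if $\nabla v(t,x)\in\partial K$, then either $(t,x)\in F_n$ and $\nabla v(t,x)=p_n$ for some $n$, or $z=0$ and $\nabla v(t,x)=p_*$.
\end{enumerate}
\end{prop}

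\begin{proof}
We first treat a single layer. Let $\varphi:\R\times\R^{d-1}\to[0,1]$ be the square of a smooth periodic function with zero set $A_n$, independent of time if $d\geq3$. Then $|\nabla\varphi|^2\leq C\varphi$. Let $a:\R\to\R$ be smooth, with $a'<0$ on $(2h_n,2h_n+\gamma_n)$ and $a'=0$ elsewhere. Put $I:=[2h_n+\gamma_n/3,2h_n+\gamma_n/2]$. Let $b\geq0$ be smooth, zero to the left of $I$ and on $[3h_n,\infty)$, and equal to a positive multiple of $\exp(-1/(3h_n-z))$ between $I$ and $3h_n$. On the latter interval $-b'\geq b$. After multiplying $b$ by a small constant we have $b+|b'|\leq|a'|/2$ on $I$. Put
\[
\Psi_n(t,x):=a(z)+b(z)\varphi(t,\pi_nx).
\]
Then $\nabla\Psi_n=-s\nu+s^\perp$, where $s:=-a'-b'\varphi$, and $s^\perp:=b\,\pi_n^\top\nabla\varphi$ is orthogonal to $e_n$. By construction $s\geq b\varphi$, and $s>0$ exactly at the points of the $n$th layer outside $F_n$. It follows that $|\nabla\Psi_n|^2\leq Cs$.

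Since $p_n$ is round, $K$ contains a ball of some radius $r>0$ centered at $p_n-r\hat e_n$. For $\lambda_n>0$,
\[
|\lambda_n\nabla\Psi_n+r\hat e_n|^2\leq r^2-2r\lambda_ns/\Lambda+C\lambda_n^2s .
\]
We may therefore choose $\lambda_n$ so small that $p_n+\lambda_n\nabla\Psi_n\in\inter K$ wherever $s>0$, and that $\lambda_n\|\Psi_n\|_{C^n}\leq2^{-n}$.

Next we join the layers. Put $p(z):=p_*+\sum_n\chi_n(z)(p_n-p_*)$ and
\[
v_0(t,x):=p(z)\cdot x-\Theta(z)+\sum_{n\geq1}\lambda_n\Psi_n(t,x).
\]
Both series converge with all their derivatives, $p(z)\in K$, $|p(z)-p_*|\leq c_0/2$, and $|v_0|\leq M$ for $|x|\leq3$. Let $|x|\leq L$. In the $n$th layer $\nabla v_0=p_n+\lambda_n\nabla\Psi_n$, which equals $p_n$ on $F_n$ and lies in $\inter K$ off $F_n$. In the gaps and for $z<0$,
\[
\nabla v_0=p(z)-\big(\Theta'(z)-p'(z)\cdot x\big)\nu .
\]
Here $|p'(z)\cdot x|\leq\Theta'(z)/2$ by \eqref{eq:pn}, so $\nabla v_0\in\inter K$ by Lemma~\ref{lem:K}.b). At $z=0$ we have $\nabla v_0=p_*$ by continuity.

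Finally we cut off. Let $\psi$ be smooth and convex with $\psi(u)=|u|$ for $|u|\geq1$, and let $\mu(u,u'):=(u+u'+\psi(u-u'))/2$. Then $\mu(u,u')\geq u\vee u'$, with equality if $|u-u'|\geq1$. The two partial derivatives of $\mu$ are non-negative and sum to one. Put
\[
v:=\mu\big(-\zeta,-\mu(-v_0,-\zeta)\big)-1 .
\]
Then $v=v_0-1$ for $|x|\leq3$ and $v=0$ for $|x|\geq L$. Moreover, $\nabla v$ is a convex combination of $\nabla v_0$ and the interior points $\pm\nabla\zeta$ of $K$. Hence $\nabla v\in K$, and $\nabla v\in\partial K$ only where $|x|<L$ and $\nabla v=\nabla v_0$.
\end{proof}

Let $g\in C_b^\infty$ be non-negative, and independent of time if $d\geq3$, with
\[
\{g>0\}=\inter F\cap\{|x|<2\}.
\]
We define $\phi$ by \eqref{eq:phi}. It belongs to $C_b^\infty$, vanishes for $|x|\geq L$, and is independent of time if $d\geq3$. The first entry in \eqref{eq:HJB} equals $-g$. The second is non-positive and vanishes where $g>0$. Thus \eqref{eq:HJB} holds.

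\subsection{The value function}
\begin{prop}\label{prop:value}
We have $V(x)=v(0,x)$ for all $x$. The value is approached by impulse controls, that is, by controls $\xi=\sum_j\beta_j\ett_{[\tau_j,\infty)}$ with $\E\sum_je^{-\rho\tau_j}<\infty$.
\end{prop}

\begin{proof}
Fix $N$ and $0<\eta\leq\min_{n\leq N}(\gamma_n\wedge w_n)/2$. Intervene exactly when $|X_{t-}|\leq2$ and $(t,X_{t-})\in F_n$ for some $n\leq N$. Jump along $e_n$, to height $2h_n+\eta$ from $F_n^-$ and to height $k_n+\eta$ from $F_n^+$. The jumps have length at most $\Lambda h_0<1$ and bounded cost. After a jump, $\nu\cdot W$ has to move by at least $\eta$ before the next one. Hence $\E\sum_je^{-\rho\tau_j}<\infty$ and $\mathcal C(\xi)<\infty$.

The controlled process can be in $\{g>0\}$ only at heights in $(0,h_N)$. As $g$ is Lipschitz and vanishes at height $0$, the first term in \eqref{eq:loss} is at most $Ch_N$. Along a jump $\beta_j$ we have $\nabla v=p_n$, except on a final piece of length at most $\Lambda\eta$, where $|\nabla v-p_n|\leq C\eta$. The jump thus contributes at most $C\eta^2\leq C\eta\,c(\beta_j)$ to the second term, before discounting. We get
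\[
v(0,x)-J(x;\xi)\leq Ch_N+C\eta\,\mathcal C(\xi),
\]
with $C$ independent of $N$ and $\eta$. Since $J(x;\xi)\leq\sup|\phi|/\rho-\mathcal C(\xi)$, this also shows that $\mathcal C(\xi)$ stays bounded as $\eta\to0$. Let $\eta\to0$ and then $N\to\infty$, and recall that $V(x)\leq v(0,x)$.
\end{proof}

\subsection{The motion of an optimal process}
In the rest of the section we fix $x$ and assume, aiming at a contradiction, that $\xi\in\mcU$ solves Problem~1. Theorem~\ref{thm:ver}, Propositions~\ref{prop:v} and~\ref{prop:value} and Lemma~\ref{lem:K}.b) show that the following rules hold almost surely:
\begin{enumerate}
\item[(R1)] $(t,X_t)\notin\inter F$ whenever $|X_t|<2$.
\item[(R2)] For $\|\xi\|$-a.e.\ $t$ we have $|X_{t-}|<L$, and either $Z_{t-}=0$, or $(t,X_{t-})\in F_n$ and $\beta_t=\hat e_n$ for some $n$. In both cases $\nu\cdot\beta_t\geq1/\Lambda$. Hence $\nu\cdot\xi$ is non-decreasing and $|\xi_t-\xi_s|\leq\Lambda\,\nu\cdot(\xi_t-\xi_s)$ for $s\leq t$.
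\item[(R3)] At a jump time, $Z_{t-}<Z_t$, and $[Z_{t-},Z_t]$ meets neither $(-\infty,0)$, nor a gap, nor an interval $(2h_n,2h_n+\gamma_n)$. In particular, no jump starts from height $0$.
\end{enumerate}

\begin{lem}
The stopping time $\sigma:=\inf\{t\geq0:Z_t=0,\ |X_t|\leq1\}$ is finite with positive probability.
\end{lem}

\begin{proof}
Since $Z_1\geq\nu\cdot(x+W_1)$, we have $|X_1|>L$ with positive probability. On this event, by (R2), $X$ moves as an uncontrolled Brownian motion until it leaves the connected open set $\{|x|>L\}\cup\{z<0\}$. By the support theorem it leaves through the disc $\{z=0,\ |x|\leq1\}$ with positive probability. By (R3) it does not jump at that moment.
\end{proof}

We work under $\Q:=\Prob[\,\cdot\,|\,\sigma<\infty]$, under which $W_{\sigma+\cdot}-W_\sigma$ is a Brownian motion independent of $\mcF_\sigma$. For $n\geq0$ let
\[
\sigma_n:=\inf\{t\geq\sigma:Z_t\geq h_n\}.
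\]
These times are finite, because $Z_t\geq\nu\cdot(W_t-W_\sigma)$ for $t\geq\sigma$. For $n\geq1$ put $t_n:=\sigma+2\alpha_n$ and $\bar\xi_n:=\xi_{(\sigma_n\wedge t_n)-}$, which is $\mcF_{t_n}$-measurable, and define
\begin{gather*}
Y^n_t:=\pi_n(x+W_t+\bar\xi_n),\qquad T_n:=\inf\{t\geq t_n+\ell_n^2:(t,Y^n_t)\in A_n\},\\
S_n:=\inf\{t\geq T_n:R(T_n,t)=w_n\}.
\end{gather*}
Let $E_0$ be the event that, after $\sigma$, the process $\nu\cdot(W-W_\sigma)$ reaches $h_0$ before $|W-W_\sigma|$ reaches $1/(4\Lambda)$. For $n\geq1$ let $E_n$ be the event that all of the following hold:
\begin{enumerate}
\item[(E1)] $\nu\cdot(W-W_\sigma)$ reaches $5h_{n+1}$ during $[\sigma,\sigma+\alpha_n)$;
\item[(E2)] the oscillation of $\nu\cdot W$ is less than $\gamma_n$ on $[\sigma,\sigma+3\alpha_n]$ and less than $h_n$ on $[\sigma,\sigma+2\theta_n]$;
\item[(E3)] $T_n\leq t_n+\theta_n$ and $R(t_n,T_n)>\gamma_n$;
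\item[(E4)] $S_n\leq T_n+\kappa_n/2$.
\end{enumerate}
By the choice of scales, Lemma~\ref{lem:trap}.b) and the strong Markov property,
\begin{equation}\label{eq:E}
\Q[E_0^c]\leq\eps_0,\qquad\Q[E_n^c]\leq6\eps_n\quad(n\geq1).
\end{equation}
On these events the operator has no freedom in crossing a layer:

\begin{lem}\label{lem:forced}
Let $n\geq1$. Almost surely on $E_0\cap E_n$ we have $\sigma_n<\sigma+\alpha_n$, $\bar\xi_n=\xi_{\sigma_n-}$, $\sigma_{n-1}=S_n$ and
\begin{equation}\label{eq:forced}
\xi_{\sigma_{n-1}-}=\bar\xi_n+\big(h_{n-1}-\nu\cdot(x+W_{S_n}+\bar\xi_n)\big)e_n .
\end{equation}
\end{lem}

\begin{proof}
For $\sigma\leq t<\sigma_0$ we have $|W_t-W_\sigma|\leq1/(4\Lambda)$ and $\nu\cdot(\xi_t-\xi_\sigma)\leq h_0+1/(4\Lambda)$. By (R2), $|X_t|\leq1+1/8+1/2<2$. Thus (R1) applies on all of $[\sigma,\sigma_0)$.

\emph{Arrival.} When $\nu\cdot(W-W_\sigma)$ first reaches $4h_{n+1}$ we have $Z>3h_{n+1}$. Unless $\sigma_n$ has already occurred, (R1) then gives $Z\geq k_{n+1}$. A further rise of $\nu\cdot W$ by $h_{n+1}\geq w_{n+1}$ gives $Z\geq h_n$. So $\sigma_n<\sigma+\alpha_n$ by (E1), and hence $\bar\xi_n=\xi_{\sigma_n-}$.

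\emph{The floor.} By (R3), $Z_{\sigma_n-}=h_n$ and $Z_{\sigma_n}\leq2h_n$. The process $\nu\cdot W$ exceeds its value at $\sigma_n$ at times arbitrarily soon after $\sigma_n$. If $Z_{\sigma_n}<2h_n$, right-continuity would put $Z$ in $(h_n,2h_n)$ at such times, contrary to (R1). Hence $Z_{\sigma_n}=2h_n$. Since $Z$ has no negative jumps, (R1) shows that $Z\geq2h_n$ on $[\sigma_n,\sigma_{n-1})$. By (R2), $\xi$ moves only along $e_n$ on this interval, so that $\pi_nX=Y^n$ there.

Until $(t,X_{t-})$ meets $F_n^+$, the process $\nu\cdot\xi$ is continuous after $\sigma_n$ and increases only when $Z=2h_n$. Skorokhod's lemma gives $Z_t=2h_n+R(\sigma_n,t)$ up to that time.

\emph{The needles.} By (E2), this height is below $2h_n+\gamma_n$ until time $\sigma+3\alpha_n\geq t_n+\ell_n^2$. It is below $3h_n$ until time $\sigma+2\theta_n\geq T_n$. So $F_n^+$ is not met before $T_n$. By (E3),
\[
Z_{T_n-}\geq2h_n+R(t_n,T_n)>2h_n+\gamma_n,
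\]
and by (R3), $Z_{T_n}\leq k_n$. If $Z_{T_n}<k_n$, then Lemma~\ref{lem:trap}.a) and right-continuity would put $(t,X_t)$ in $\inter F_n^+$ just after $T_n$. Hence $Z_{T_n}=k_n$.

\emph{The gap.} Arguing as for the floor, $Z_t=k_n+R(T_n,t)$ until this expression reaches $h_{n-1}$, which happens at $S_n$. Thus $\sigma_{n-1}=S_n$ and $Z_{S_n-}=h_{n-1}$. As $\xi_{S_n-}-\bar\xi_n$ is a multiple of $e_n$ and $\nu\cdot e_n=1$, we obtain \eqref{eq:forced}.
\end{proof}

\subsection{Sensitivity to the noise}
So far we have not used that $\xi$ is a function of $W$. We now show that this is incompatible with Lemma~\ref{lem:forced}.

\begin{proof}[Proof of Theorem~\ref{thm:main}.(ii)]
Only non-existence remains to be proved. We will use the elementary fact that a Gaussian variable $G$ with arbitrary mean and standard deviation at least $\ell$ has density at most $2/\ell$ modulo $\ell$. Consequently
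\begin{equation}\label{eq:gauss}
\Prob[\dist(G,\ell\Z)<\eps\ell]\leq4\eps .
\end{equation}

\noindent\textbf{Step 1.} Fix $N\geq1$ and reverse the increments of $W$ during a short interval:
\[
W'_t:=\int_0^t\big(1-2\cdot\ett_{(\sigma+\alpha_N,\,\sigma+2\alpha_N]}(s)\big)dW_s .
\]
This is an $\bbF$-Brownian motion. Since $\xi$ is adapted to the augmented filtration of $W$, each $\xi_t$ is a.s.\ a Borel function of $W_{\cdot\wedge t}$. Applying the same functions to $W'$ gives an $\bbF$-adapted c\`adl\`ag process $\xi'$ such that $(W',\xi')$ has the law of $(W,\xi)$. We mark with a prime all objects built from $(W',\xi')$.

We have $W'=W$ and $\xi'=\xi$ on $[0,\sigma+\alpha_N)$. In particular $\sigma'=\sigma$, so \eqref{eq:E} and Lemma~\ref{lem:forced} hold for the primed objects as well. As $\eps_0=\sum_{n\geq1}\eps_n=1/40$, the event $\Omega_N:=\bigcap_{n=0}^N(E_n\cap E_n')$ satisfies
\begin{equation}\label{eq:OmegaN}
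\Q[\Omega_N^c]\leq14/40 .
\end{equation}

\noindent\textbf{Step 2.} From time $t_N$ on, $W'-W$ equals $\Xi:=-2(W_{t_N}-W_{\sigma+\alpha_N})$. Let $1\leq n\leq N$. Then $t_n\geq t_N$, the vector $\Xi_n:=\Xi+\bar\xi_n'-\bar\xi_n$ is $\mcF_{t_n}$-measurable, and $(Y^n)'-Y^n=\pi_n\Xi_n$ on $[t_n,\infty)$. Define
\[
H_n:=\big\{\dist\big((\pi_n\Xi_n)_1,\ell_n\Z\big)\geq\eps_n\ell_n\big\},\qquad G_n:=\{|T_n-T_n'|\geq\kappa_n\}.
\]
Lemma~\ref{lem:trap}.c), applied conditionally on $\mcF_{t_n}$, gives
\begin{equation}\label{eq:HG}
\Q[H_n\setminus G_n]\leq\eps_n .
\end{equation}
On $\Omega_N$ we have $\sigma_N<\sigma+\alpha_N$, so that $\bar\xi'_N=\bar\xi_N$ and $\Xi_N=\Xi$. The variable $(\pi_N\Xi)_1$ is Gaussian with variance $4\alpha_N\geq\ell_N^2$. By \eqref{eq:gauss},
\begin{equation}\label{eq:start}
\Q[\Omega_N\setminus H_N]\leq4\eps_N .
\end{equation}

\noindent\textbf{Step 3.} We show that a difference in timing in one layer creates an offset in the next:
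\begin{equation}\label{eq:GH}
\Q[(\Omega_N\cap G_n)\setminus H_{n-1}]\leq4\eps_{n-1},\qquad2\leq n\leq N .
\end{equation}
By Lemma~\ref{lem:forced}, applied to the layers $n$ and $n-1$, the vector $\Xi_{n-1}$ coincides on $\Omega_N$ with
\[
\tilde\Xi:=\Xi_n-(\nu\cdot\Xi_n)e_n-\big(\nu\cdot(W_{S_n'}-W_{S_n})\big)e_n .
\]
Let $\mcH$ be generated by $\mcF_{t_n}$ and the whole path $\pi_nW$. Then $\Xi_n$, $T_n$ and $T_n'$ are $\mcH$-measurable, while the increments of $\hat e_n\cdot W$ after $t_n$ form a Brownian motion independent of $\mcH$.

On $G_n$, let $T^-<T^+$ be the two times $T_n,T'_n$ in increasing order, and let $S^-,S^+$ be the corresponding times among $S_n,S_n'$. The interval $I:=[T^-+\kappa_n/2,T^+]$ is $\mcH$-measurable and has length at least $\kappa_n/2$. Let $\mcH'$ be generated by $\mcH$ and the increments of $\hat e_n\cdot W$ within $[t_n,T^-+\kappa_n/2]$ and within $[T^+,\infty)$. Given $\mcH'$, the increment $Q$ of $\hat e_n\cdot W$ over $I$ is Gaussian with variance at least $\kappa_n/2$.

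The event $\tilde G:=G_n\cap\{S^-\leq T^-+\kappa_n/2\}$ belongs to $\mcH'$, and it contains $\Omega_N\cap G_n$ by (E4). On $\tilde G$ the vectors $W_{T^-+\kappa_n/2}-W_{S^-}$ and $W_{S^+}-W_{T^+}$ are $\mcH'$-measurable. For the second one, this is because $S^+-T^+$ depends only on the increments of $W$ after $T^+$. Hence, on $\tilde G$, the variable $(\pi_{n-1}\tilde\Xi)_1$ is the sum of an $\mcH'$-measurable term and
\[
\pm|\pi_{n-1}e_n|\,(\nu\cdot\hat e_n)\,Q,
\]
with an $\mcH$-measurable sign. By \eqref{eq:ell} its conditional standard deviation is at least $\ell_{n-1}$. Now \eqref{eq:gauss} gives \eqref{eq:GH}.

\medskip
\noindent\textbf{Step 4.} Combining \eqref{eq:HG}, \eqref{eq:start} and \eqref{eq:GH} we find that $\Q[\Omega_N\setminus G_1]\leq5\sum_{n\geq1}\eps_n=5/40$. On $\Omega_N\cap G_1$ we have $\sigma_0=S_1\in[T_1,T_1+\kappa_1/2]$, and likewise for $\sigma_0'$. In view of \eqref{eq:OmegaN},
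\begin{equation}\label{eq:final}
\Q\big[|\sigma_0-\sigma_0'|\geq\kappa_1/2\big]\geq21/40\qquad\text{for every }N.
\end{equation}

On the other hand, put $\sigma_0:=\infty$ on $\{\sigma=\infty\}$. There is a bounded Borel function $\Phi$ on path space with $e^{-\sigma_0}=\Phi(W)$ and $e^{-\sigma'_0}=\Phi(W')$. As $N\to\infty$, $W'\to W$ uniformly, almost surely. Since $W'$ has the law of $W$, every bounded continuous $\tilde\Phi$ satisfies
\[
\limsup_{N\to\infty}\E|\Phi(W')-\Phi(W)|\leq2\,\E|\Phi(W)-\tilde\Phi(W)|,
\]
and the right-hand side can be made arbitrarily small. Thus $\sigma_0'\to\sigma_0$ in $\Q$-probability. This contradicts \eqref{eq:final}.
\end{proof}

\section{Application to impulse control with small fixed costs}\label{sec:app}
We return to \eqref{eq:imp}. Let $J^\delta(x;u)$ denote this reward for an $\bbF$-adapted impulse control $u=(\tau_j;\beta_j)_{j\geq1}$ with $\tau_j\to\infty$, and let $V^\delta(x)$ be its supremum. We write $\xi^u:=\sum_j\beta_j\ett_{[\tau_j,\infty)}$. As the fixed cost vanishes the values converge, but the controls that attain them cannot converge on the given probability space.

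\begin{cor}
Let $c$ be an admissible cost such that $U$ is not contained in a line, let $\phi$ be the reward of Section~\ref{sec:nonex}, and let $x\in\R^d$. Suppose that $\delta_k\downarrow0$ and that $V^{\delta_k}(x)-J^{\delta_k}(x;u^k)\to0$.
\begin{enumerate}[(i)]
\item $V^{\delta_k}(x)\to V(x)$.
\item No subsequence of $(\xi^{u^k})$ converges in $e^{-\rho t}dt\otimes d\Prob$-measure.
\item A subsequence of $(W,\xi^{u^k})$ converges in law, in $C(\R_+;\R^d)\times L^1_{\rm loc}(\R_+;\R^d)$, to a pair $(\tilde W,\tilde\xi)$ with expected reward $V(x)$. The process $\tilde W$ is a Brownian motion in the filtration generated by the pair, but $\tilde\xi$ is not adapted to the augmented filtration of $\tilde W$.
\end{enumerate}
\end{cor}

\begin{proof}
By subadditivity of $c$ we have $J^\delta(x;u)\leq J(x;\xi^u)\leq V(x)$. For the impulse controls of Proposition~\ref{prop:value}, $J^\delta(x;u)\to J(x;\xi^u)$ as $\delta\to0$. This proves (i) and shows that $J(x;\xi^{u^k})\to V(x)$. If (ii) failed, then Lemma~\ref{lem:lim} would produce a solution to Problem~1.

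Part (iii) follows from the usual compactness argument for the weak formulation (compare~\cite{HS,LZ}). By Helly's theorem the paths with discounted cost at most a given number form a compact subset of $L^1_{\rm loc}$, so the laws are tight. Independence of the increments of $W$ after $t$ from the restriction of the pair to $[0,t]$ passes to the limit. By the proof of Lemma~\ref{lem:lim}, the limit has a c\`adl\`ag version of locally finite variation, and the pathwise reward is upper semi-continuous and bounded from above. The expected reward of the limit is therefore at least $V(x)$, and it is at most $V(x)$ by Theorem~\ref{thm:ver}. The last claim follows from Theorem~\ref{thm:main}.(ii).
\end{proof}

\begin{rem}
The theorem also covers the state $x+\Sigma W+\xi$ with $\Sigma$ an invertible matrix. Indeed, multiplication by $\Sigma^{-1}$ reduces this to Problem~1 with the admissible cost $b\mapsto c(\Sigma b)$.
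\end{rem}

\begin{rem}
In a time-independent example our needles must shrink to polar sets of the transversal Brownian motion, which has dimension $d-1$. This is why the planar reward depends on time. We do not know for which costs a time-independent example exists when $d=2$. The construction also relies on flat functions and says nothing about real-analytic rewards.
\end{rem}

\begin{example}
Let $c(b)=|b|$, the cost studied in~\cite{SS,Kruk}. Alternatively, let $c(b)=b_1+\cdots+b_d$ on $[0,\infty)^d$ and $c=\infty$ elsewhere, which gives the monotone follower. In both cases an adapted optimal control exists for every bounded continuous reward when $d=1$. For $d=2$ existence fails for a smooth time-dependent reward. For each $d\geq3$ there is a $\phi\in C_c^\infty(\R^d)$ such that
\[
\sup_{\xi\in\mcU}\E\bigg[\int_0^\infty e^{-\rho t}\phi(x+W_t+\xi_t)dt-\int_{[0,\infty)}e^{-\rho t}d\Gamma_t(\xi)\bigg]
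\]
is a $C^\infty$ function of $x$ and is attained for no $x$.
\end{example}

\end{document}
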